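# Guard Inflation in Generic Hybrid Systems with Held Inputs and Bounded Flow Times: Equivalence to Disturbances and Horizon-Free Motion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HyRRT planner of Wang and Sanfelice is analyzed on an inflated hybrid system, whose flow and jump sets are enlarged by $\delta$ while its dynamics remain exact. This paper studies what the inflated system can reach and how hard it is to plan for. We treat $C^2$ systems with $n\ge2$ states, compact constraint sets and bounded flow times. Their $m\ge0$ inputs range over a product of finite unions of compact intervals and are held constant from one jump to the next.

First, if the jump set lies in countably many hypersurfaces, then for every flow map and almost every locally invertible jump map, a rank condition holds along every sequence of $2n^2$ jumps. Second, under this condition, every solution subject to disturbances of size $\varepsilon$ is followed by an undisturbed solution of the $O(\varepsilon)$-inflation, uniformly in the number of jumps. Vanishing inflation therefore yields the chain reachable set, as was known for timed automata. Third, under the same condition, if a held-input plan with safety clearance $\delta$ exists, however long, HyRRT finds a plan for the $\delta$-inflation in $O(\delta^{-(2n+m+1)})$ expected iterations. A deterministic planner either finds one or excludes all held-input plans with that clearance, using $O(\delta^{-(n+m+1)})$ evaluations. Without the rank condition, this task is undecidable for a fixed system in $\mathbb R^4$.

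## 1 Introduction

A motion planner looks for inputs that steer a system from a start to a goal without violating a safety constraint. When a robot walks, juggles or collides with its surroundings, its state both flows and jumps, and the jumps are triggered on guards that typically have no interior. Simulators and sampled controllers do not detect such guards exactly. They accept jumps that are slightly early or slightly late.

Wang and Sanfelice [1] build this tolerance into their analysis. They enlarge the flow and jump sets by $\delta$, keep the flow and jump maps, and establish probabilistic completeness of their planner, HyRRT, for the enlarged system. Their argument adapts that of Kleinbort et al. [2]. It places balls of geometrically growing radii along a reference plan, so its constants deteriorate exponentially with the length of that plan. They also observe that the search need not stop when no plan exists. This leaves three questions. Which states does inflation make reachable? How long must the planner run? When may it give up?

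For systems with arbitrary small disturbances, the corresponding questions are well understood. As the disturbances vanish, the reachable sets shrink to the chain reachable set, a notion due to Conley [3] and developed for hybrid systems in [4, 5]. Finite abstractions then give terminating procedures [6–8]. However, a path through such an abstraction displaces the state at every step, so it is not a solution of the dynamics.

Inflation appears much weaker than a disturbance. In a system without inputs, it supplies one scalar per jump, namely a small shift of the jump time. For timed automata with progress cycles, Puri [9] and De Wulf, Doyen, Markey and Raskin [10] showed that enlarged guards and drifting clocks nevertheless give the same limiting reachable set. Their proofs use the region structure of timed automata. For nonlinear systems, the results we know that keep the dynamics exact concern the approximation of a given solution on bounded hybrid time intervals [11], or proofs of reachability in the affirmative case [12].

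This paper extends the equivalence to generic nonlinear hybrid systems and uses it to answer the three questions. Throughout, the data are $C^2$, the constraint sets are compact, flow times are bounded, and inputs are held between jumps.

- **Genericity (Theorem 7).** If the jump set lies in countably many hypersurfaces, almost every locally invertible jump map makes the system *regular*. This means that the jump times and the unsaturated inputs control the linearization along every sequence of a fixed number of jumps. The flow map is arbitrary. Grazing, corners and consecutive jumps without flow are allowed.
- **Equivalence (Theorem 8, Corollary 9).** In a regular system, inflation by $O(\varepsilon)$ reproduces every $\varepsilon$-disturbed solution, with a constant that does not depend on its length.
- **Planning (Theorems 11 and 12).** For a fixed regular system, HyRRT has a running time polynomial in $1/\delta$ and independent of the horizon. A deterministic planner terminates in polynomially many evaluations with a plan for the inflation, or with a proof that no held-input plan has safety clearance $\delta$.
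- **Need for a hypothesis (Proposition 14).** Without regularity, no such planner exists in general.

Several ideas are borrowed. The genericity proof is a control counterpart of the immersion argument of Takens [13] and of generic observability with more outputs than inputs [14, 15]. It uses polynomial perturbations as in [16]. Correcting a pseudo-orbit by small controls underlies the inner-pair condition of Colonius and Kliemann [17] and the targeting of chaotic orbits [18]. The main new step is to exclude singular sequences in a nondeterministic hybrid system, where a solution can revisit its jump points in arbitrary patterns.

The results have limits. As in [1], the returned plans solve the inflated problem, and Example 16 shows that the original problem may be infeasible. The constants depend on the system. Structured jump maps, such as elastic impacts, can be exceptional, so regularity must be checked for them directly.

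Section 2 introduces the model, and Section 3 states the planning problem. Section 4 compares inflation with disturbances. Section 5 describes the planners, Section 6 analyzes them, and Section 7 gives examples. The two main technical proofs are in the appendices.

## 2 Notation and Preliminaries

### 2.1 Notation

The Euclidean norm is $|\cdot|$, the closed unit ball is $\mathbb B$, and $S_\delta:=S+\delta\mathbb B$. Covectors are row vectors. Constants in $O(\cdot)$ may depend on the system and on the fixed parameters of the planner. They never depend on the initial state, the goal, the unsafe set or the number of jumps.

### 2.2 Preliminaries

We consider hybrid equations [19] of the form

$$
\mathcal H:\quad
\begin{cases}
\dot x=f(x,u), & x\in C,\ u\in U,\\
x^+=g(x,u), & x\in D,\ u\in U,
\end{cases}
$$

with $x\in\mathbb R^n$, $n\ge2$, and $u\in\mathbb R^m$, $m\ge0$. The inflation $\mathcal H_\delta$ of [1] has the same maps and the sets $C_\delta$, $D_\delta$, $U_\delta$.

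**Assumption 1.**

1. $C$ and $D$ are nonempty and compact.
2. $U=U_1\times\dots\times U_m$, where each $U_i$ is a nonempty finite union of compact intervals, possibly single points.
3. $f$ and $g$ are $C^2$ on $\mathbb R^n\times\mathbb R^m$.
4. No solution of $\dot x=f(x,u)$ with constant $u\in U$ stays in $C$ for all $t\ge0$.

Finitely many modes are covered by placing their domains apart in $\mathbb R^n$. We cut off $f$ outside a large ball, so that the constant-input flow $\Phi(x,u,t)$ is globally defined and $C^2$.

An input is *held* if it is constant on each interval of flow and at the jump that ends that interval. This is no restriction when $f$ does not depend on $u$. Otherwise, $u$ can be the parameter vector of a feedback law that is updated once per jump.

**Definition 2 (Arcs and chains).** An *arc* is a triple $a=(x,u,t)\in\mathbb R^n\times U\times\mathbb R_{\ge0}$. Put
$$y(a):=\Phi(x,u,t),\qquad G(a):=g(y(a),u).$$

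- The arc is *$\varepsilon$-admissible* if $t=0$ or $\Phi(x,u,[0,t])\subset C_\varepsilon$. It is an *$\varepsilon$-hop* if, in addition, $y(a)\in D_\varepsilon$.
- An *$\varepsilon$-chain* is a sequence of $\varepsilon$-admissible arcs $a_j=(x_j,u_j,t_j)$, $1\le j\le J+1$, with $x_1\in C\cup D$, such that $a_j$ is an $\varepsilon$-hop and $|x_{j+1}-G(a_j)|\le\varepsilon$ for $j\le J$. It starts at $x_1$ and ends at $y(a_{J+1})$.
- The chain is *exact* if $x_{j+1}=G(a_j)$ for all $j\le J$.

Exact $\delta$-chains are the compact solutions of $\mathcal H_\delta$ from $C\cup D$ whose inputs are held and lie in $U$. They use the enlargement of $C$ and $D$ only.

**Lemma 3.** Under Assumption 1, the following hold.

(a) The map $f$ does not vanish on $C\times U$. Given $x,y,u$, at most one $0$-admissible arc $(x,u,t)$ ends at $y$.

(b) There are $T,\varepsilon_0>0$ such that no solution of $\dot x\in f(x,u)+\varepsilon_0\mathbb B$ with constant $u\in U$ stays in $C_{\varepsilon_0}$ for time $T$.

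*Proof.* A zero of $f$ would give an equilibrium in $C$, and two such arcs would give a closed orbit in $C$. If (b) failed, the Arzelà–Ascoli theorem would give an undisturbed solution that stays in $C$ forever. Each case contradicts item 4. ∎

From now on $\varepsilon\le\varepsilon_0$, so the arcs of all $\varepsilon$-chains lie in one compact set. We say that $a'=(x',u',t')$ *$r$-follows* $a=(x,u,t)$ if $|u'-u|\le r$, $|t'-t|\le r$, $t'=0$ whenever $t=0$, and
$$|\Phi(x',u',\min\{s,t'\})-\Phi(x,u,\min\{s,t\})|\le r\qquad\text{for all }s\ge0.$$
An arc that $r$-follows an $\varepsilon$-admissible arc is $(\varepsilon+r)$-admissible, and likewise for hops. Lipschitz continuity on compact sets gives, for each $N$, a constant $L\ge1$ with the following property.

**(E)** Take at most $N+1$ consecutive arcs of an $\varepsilon$-chain. Change the first state, the inputs and the durations by at most $r\in[\varepsilon,1]$, keeping inputs in $U$, durations nonnegative and zero durations zero. Recompute the other states by $x'_{j+1}=G(a'_j)$. Then the new arcs $Lr$-follow the old ones, and the values of $G$ change by at most $Lr$.

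## 3 Problem Statement

Fix an initial state $x_0\in C\cup D$, a goal $X_f\subset\mathbb R^n$ and an unsafe set $X_u\subset\mathbb R^n\times\mathbb R^m$. A *plan to $\mathcal P$* is a compact solution of $\mathcal H$ that starts at $x_0$, ends in $X_f$ and avoids $X_u$. A *plan to $\mathcal P_\delta$* is defined in the same way with $\mathcal H_\delta$.

Following [1], a chain has *safety clearance* $\sigma$ if $y(a_{J+1})+\sigma\mathbb B\subset X_f$ and
$$\big((\Phi(x_j,u_j,s)+\sigma\mathbb B)\times(u_j+\sigma\mathbb B)\big)\cap X_u=\emptyset\qquad\text{for all }j\text{ and }s\in[0,t_j].$$

**Problem 4.** Given $\delta>0$, either find a plan to $\mathcal P_\delta$, or conclude correctly that $\mathcal P$ has no plan with held input and safety clearance $\delta$.

No bound on the duration or on the number of jumps is given.

**Example 5 (Actuated bouncing ball).** This is the first example of [1], restricted to bounded energy. Let $\gamma>0$ and $0<\lambda<1$, and put
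$$f(x)=(x_2,-\gamma),\qquad g(x,u)=(x_1,-\lambda x_2+u),$$
$$C=\{x: x_1\ge0,\ \gamma x_1+x_2^2/2\le e\},\qquad D=\{x\in C:x_1=0,\ x_2\le0\}.$$
Take $U=[u_{\min},u_{\max}]$ with $u_{\min}>0$. Assumption 1 holds, and holding the input is no restriction.

## 4 Inflation and Disturbances

### 4.1 Regularity

A *block of order $N$* is a sequence of $0$-hops $a_1,\dots,a_N$ with $x_{j+1}=G(a_j)$ for $j<N$. It is described by
$$w=(x_1,u_1,t_1,\dots,u_N,t_N).$$
Its final state $E(w):=G(a_N)$ extends to a $C^2$ function of all $w$, obtained by composing flows and jumps without regard to the constraints.

A coordinate of $w$ is *free* if it is a positive duration, or if it is the $i$th component of an input and lies in the interior of $U_i$. The initial state is never free.

**Definition 6 (Regular system).** The system $\mathcal H$ is *regular of order $N$* if there is an embedded $C^1$ submanifold $M\subset\mathbb R^n$ such that:

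1. $g(D_\rho\times U)\subset M$ for some $\rho>0$;
2. at every block of order $N$, the derivative of $E$ with respect to the free coordinates has rank $\dim M$.

The main case is $M=\mathbb R^n$. A smaller $M$ accommodates resets that lose dimension, such as setting a timer to zero. The condition concerns only the solutions of the uninflated system, but the variations it uses need not respect the guard.

### 4.2 Main Results

**Theorem 7 (Regularity is generic).** Let Assumption 1 hold, and let $D$ be contained in countably many $C^1$ hypersurfaces. Let $\Theta$ be the space of polynomial maps $\mathbb R^{n+m}\to\mathbb R^n$ of degree less than $4n^2$. For Lebesgue-almost every $\theta\in\Theta$ such that $D_x(g+\theta)$ is invertible on $D\times U$, the system with jump map $g+\theta$ is regular of order $2n^2$, with $M=\mathbb R^n$.

Moreover, among the jump maps with $D_xg$ invertible on $D\times U$, those with this property form an open and dense set in the $C^2$ topology on a compact neighborhood of $D\times U$.

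*Proof.* See Appendix A. ∎

The hypothesis on $D$ holds, for example, for every semialgebraic set with empty interior. The theorem rests on a count. Each hop adds its free coordinates as unknowns. A covector that witnesses a loss of rank must satisfy one equation for each of them, and reaching the guard costs one more equation. Long singular blocks are therefore overdetermined. The difficulty is that these equations are not independent when jump points repeat.

**Theorem 8 (Inflation reproduces disturbances).** Let Assumption 1 hold and let $\mathcal H$ be regular. There are $K,\varepsilon_1>0$ such that, for $\varepsilon\le\varepsilon_1$, every $\varepsilon$-chain is $K\varepsilon$-followed, arc by arc, by an exact $K\varepsilon$-chain with the same initial state. The constant $K$ does not depend on the number of arcs.

An *$\varepsilon$-disturbed solution* is a compact solution, with held input in $U$, of
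$$\dot x\in f(x,u)+\varepsilon\mathbb B\quad(x\in C_\varepsilon),\qquad x^+\in g(x,u)+\varepsilon\mathbb B\quad(x\in D_\varepsilon).$$
Let $\widehat R_\varepsilon$ be the set of endpoints of such solutions from $x_0$. The *chain reachable set* is $\bigcap_{\varepsilon>0}\operatorname{cl}\widehat R_\varepsilon$. Let $R_\delta$ be the set of endpoints of exact $\delta$-chains from $x_0$.

**Corollary 9.** Under the hypotheses of Theorem 8, there is $K'$ such that, for all small $\varepsilon$,
$$R_\varepsilon\subset\widehat R_\varepsilon\subset R_{K'\varepsilon}+K'\varepsilon\mathbb B.$$
In particular, $\bigcap_{\delta>0}\operatorname{cl}R_\delta$ is the chain reachable set.

The same limit results if held inputs may range over $U_\delta$, because an input error of size $\delta$ is a disturbance of size $O(\delta)$.

### 4.3 Proof of Theorem 8 and Corollary 9

The next lemma removes all errors accumulated over $N$ hops.

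**Lemma 10.** Let Assumption 1 hold and let $\mathcal H$ be regular of order $N$. There are $K\ge L+1$ and $\varepsilon_1>0$ with the following property. Suppose that $\varepsilon\le\varepsilon_1$, that $a_1,\dots,a_N$ are consecutive hops of an $\varepsilon$-chain, and that $|\hat x-x_1|\le\varepsilon$. Then there are $K\varepsilon$-hops $a'_1,\dots,a'_N$ that $K\varepsilon$-follow them and satisfy
$$x'_1=\hat x,\qquad x'_{j+1}=G(a'_j)\quad(j<N),\qquad G(a'_N)=G(a_N).$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 8.* Divide the chain into *full groups* of $N$ hops and a *last group*, which consists of fewer than $N$ hops and the final arc. Apply Lemma 10 to the full groups in order. Each corrected group ends at the value of $G$ at its original last hop. That point is within $\varepsilon$ of the first state of the next group, so it can serve as the next $\hat x$. Execute the last group with its inputs and durations unchanged, and apply (E) with $r=\varepsilon$. ∎

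*Proof of Corollary 9.* The first inclusion is immediate. In an $\varepsilon$-disturbed solution, each flow lasts less than $T$ by Lemma 3. Replace each flow by the undisturbed arc with the same initial state, input and duration. By Gronwall's inequality, this gives an $O(\varepsilon)$-chain whose end is within $O(\varepsilon)$ of the original end. Theorem 8 then gives the second inclusion. ∎

## 5 Planning Algorithms

### 5.1 HyRRT

We run the algorithm of [1] on $\mathcal H_\delta$, with root $x_0$ and fixed parameters $p_n,p_D\in(0,1)$ and $T_m>0$. One iteration consists of the following steps.

**Step 1.** Let $S=C_\delta$ with probability $p_n$, and $S=D_\delta$ otherwise. Draw $x_{rand}$ uniformly from $S$. Select the nearest vertex among those in $S$, if there is one.

**Step 2.** If this vertex lies in $C_\delta\cap D_\delta$, choose to flow with probability $p_D$ and to jump otherwise. If it lies in only one of the two sets, use the corresponding regime.

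**Step 3.** Draw an input uniformly from $U_\delta$. For a flow, also draw a duration uniformly from $[0,T_m]$, and stop early if the flow leaves $C_\delta$.

**Step 4.** Add the resulting edge unless it meets $X_u$. As in [1], the input paired with a post-jump state may be chosen freely in this test.

A tree path to a vertex in $X_f$ is a plan to $\mathcal P_\delta$. The algorithm does not use the constants $N$ and $K$.

### 5.2 A Terminating Planner

The second planner uses the constants of Lemma 10 and parameters $\eta$, $\varepsilon$, $L_1$ that are fixed in Section 6.3. An *evaluation* is a call to $\Phi$, to $g$, or to the distance function of $C$, $D$, $X_u$ or the complement of $X_f$. Distance to $X_u$ is measured in the norm $\max\{|x|,|u|\}$.

**Step 1.** Form a grid of arcs. Its states are $x_0$ and a lattice $\eta$-net of the compact set of possible states. Its inputs form an $\eta$-net in $U$. Its durations are the multiples of $\eta$ in $[0,T]$.

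**Step 2.** Test each grid arc, at times that are multiples of $\eta$, for $L_1\eta$-admissibility and for clearance $\delta-L_1\eta$ from $X_u$.

- If a passing arc $a$ from $x$ ends in $D_{L_1\eta}$, join $x$ to all grid states within $L_1\eta$ of $G(a)$.
- If a passing arc from $x$ ends in $X_f$ with clearance $\delta-L_1\eta$, call $x$ *terminal*.

**Step 3.** If no terminal state can be reached from $x_0$ in this graph, report failure. Otherwise, take a simple path to a terminal state and append the arc that makes it terminal.

**Step 4.** Execute this sequence exactly from $x_0$, one group at a time. For a full group, try all inputs and durations on a finer grid within $(K+1)\varepsilon$ of those of the group, keeping zero durations zero. Retain a choice whose final state is within $\varepsilon/2$ of the value of $G$ at the last hop of the group. Execute the last group unchanged.

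## 6 Completeness and Complexity Analysis

### 6.1 Horizon-Free Guarantees

**Theorem 11 (HyRRT).** Let Assumption 1 hold and let $\mathcal H$ be regular. There are $c,c_1,c_2,\delta_0>0$, depending only on $\mathcal H,p_n,p_D,T_m$, with the following property. Let $\delta\le\delta_0$, and suppose that some $c\delta$-chain from $x_0$ has safety clearance $\delta$. Then
$$\operatorname{Prob}[\text{HyRRT has no plan to }\mathcal P_\delta\text{ after }k\text{ iterations}]\le\exp\big(c_1\delta^{-n}-c_2\delta^{n+m+1}k\big),$$
and the expected number of iterations is $O(\delta^{-(2n+m+1)})$.

Every plan to $\mathcal P$ with held input and safety clearance $\delta$ is such a chain. The theorem thus gives an iteration budget after which HyRRT may stop with a prescribed probability of error. It does not assert that the returned path resembles the given chain, since nearest-neighbor selection can substitute vertices with other histories; see [20].

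**Theorem 12 (Termination).** Let Assumption 1 hold and let $\mathcal H$ be regular. There is $c>0$ such that, for all small $\delta$, the planner of Section 5.2 stops after $O(\delta^{-(n+m+1)})$ evaluations. It either returns a plan to $\mathcal P_\delta$ with held inputs in $U$, or reports correctly that no $c\delta$-chain from $x_0$ has safety clearance $\delta$. In particular, it solves Problem 4.

Both bounds hold because a chain, unlike an exact solution, can always be shortened.

**Lemma 13.** Every $\eta$-chain with $0<\eta\le\varepsilon_0/2$ has a subsequence that is a $2\eta$-chain, contains the first and last arcs, and has $O(\eta^{-n})$ arcs.

*Proof.* Partition the compact set of possible states into $O(\eta^{-n})$ cells of diameter at most $\eta$. Keep $a_1$. After keeping $a_i$ with $i\le J$, keep $a_j$, where $j$ is the largest index for which $x_j$ lies in the cell of $x_{i+1}$. Then $j>i$ and $|x_j-G(a_i)|\le2\eta$. The process ends at $a_{J+1}$, and the retained arcs after the first start in distinct cells. ∎

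### 6.2 Proof of Theorem 11

Put $\varepsilon=4c\delta$, and choose $c$ so that $K\varepsilon\le\delta/2$. Take $\delta_0\le\min\{1,T_m,\varepsilon_1\}$. By Lemma 13, we may assume that the given chain is an $\varepsilon/2$-chain with $O(\delta^{-n})$ arcs. It still has safety clearance $\delta$. Divide it into groups as in Section 4.3.

**Reference moves.** Suppose that the tree has a vertex within $\varepsilon$ of the first state of a group. This holds initially for the first group.

For every $\hat x$ in that $\varepsilon$-ball, Lemma 10 gives exact arcs from $\hat x$ that are $\delta/2$-admissible and $\delta/2$-follow the group. For the last group, use (E) instead. Cut these arcs into *moves*, each of which is a jump or a flow of positive duration at most $T_m/2$. There are at most $R$ moves, where $R$ depends only on $N$, $T$ and $T_m$. Write $\xi_0=\hat x,\xi_1,\dots$ for their successive states.

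Choose $\Lambda\ge3$ such that changing the initial state of a move by at most $3r$, and its input and duration by at most $r$, displaces the move by at most $\Lambda r$. Put
$$r_i:=\tfrac12\varepsilon\Lambda^{i-R}\le\delta/4\qquad(0\le i\le R).$$
Fix reference moves in advance for each point of a finite $r_0$-net of the $\varepsilon$-ball. Use those of a net point within $r_0$ of the existing vertex.

**One move.** Suppose that a vertex lies within $r_i$ of $\xi_i$. Let $S=C_\delta$ if the next move is a flow, and $S=D_\delta$ if it is a jump. Then $\xi_i+3r_i\mathbb B\subset S$. Consider the event that, in one iteration:

- Step 1 samples from $S$, and $x_{rand}\in\xi_i+r_i\mathbb B$;
- Step 2 chooses the regime of the move;
- Step 3 draws an input, and for a flow a duration, within $r_i$ of those of the move.

The sampled sets have bounded measure, and $r_i$ is at least a constant times $\delta$. So this event has conditional probability at least $p:=2c_2\delta^{n+m+1}$ for a suitable $c_2>0$, whatever the current tree.

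On this event, the selected vertex is within $2r_i$ of $x_{rand}$, and hence within $3r_i$ of $\xi_i$. The new edge stays within $r_{i+1}\le\delta/4$ of the reference move. It therefore respects the constraints of $\mathcal H_\delta$ and avoids $X_u$. The tree gains a vertex within $r_{i+1}$ of $\xi_{i+1}$.

**All groups.** After at most $R$ such events for a full group, a vertex lies within $\varepsilon/2$ of the value of $G$ at its last hop. This vertex is within $\varepsilon$ of the first state of the next group. After the last group, a vertex lies within $3\delta/4$ of the end of the chain, and hence in $X_f$.

In total, $s=O(\delta^{-n})$ events suffice. The expected number of iterations is at most $s/p$. If $X$ is binomial with parameters $k$ and $p$, the failure probability is at most
$$\operatorname{Prob}[X<s]\le2^s\,\mathbb E\,2^{-X}=2^s(1-p/2)^k\le2^se^{-pk/2}.$$
This proves the theorem. ∎

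### 6.3 Proof of Theorem 12

Let $\eta=c\delta$, with $c$ to be chosen. Consider an $\eta$-chain from $x_0$ with safety clearance $\delta$. Round its states and inputs to the grid, keeping $x_0$, and round its durations down. By Lipschitz continuity, the result is an $L_1\eta$-chain with clearance $\delta-L_1\eta$, where $L_1$ depends only on $\mathcal H$. Its arcs pass the tests of Step 2 and lead to a terminal state. A report of failure is therefore correct.

Conversely, a flow moves by $O(\eta)$ between test times. The path found in Step 3 is thus an $L_2\eta$-chain with clearance $\delta-L_2\eta$, for a constant $L_2$. It has $O(\eta^{-n})$ arcs. Put $\varepsilon=2L_2\eta$.

We show by induction that Step 4 begins each group within $\varepsilon$ of its first state. For a full group, Lemma 10 gives inputs and durations within $K\varepsilon$ of those of the group that reach the required value of $G$ exactly. Take the mesh of the finer grid to be a sufficiently small constant times $\varepsilon$. Rounding to that grid then changes the final state by at most $\varepsilon/2$. Hence Step 4 finds an acceptable choice among $O(1)$ candidates. Its final state is within $\varepsilon/2+L_2\eta=\varepsilon$ of the next group.

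By (E), the executed arcs $L(K+1)\varepsilon$-follow the path. Choose $c$ so that
$$L(K+1)\varepsilon+L_2\eta<\delta.$$
The executed arcs then form an exact $\delta$-chain that avoids $X_u$ and ends in $X_f$.

In Step 2, arcs with the same state and input share their samples. This step therefore uses $O(\eta^{-(n+m+1)})$ evaluations. Step 4 uses $O(\eta^{-n})$. ∎

Steps 1–3 tolerate evaluation errors of size $O(\eta)$, after an increase of $L_1$ and $L_2$. For computable data, they give an ordinary algorithm that decides between the two conclusions of Problem 4. The count for Step 4 treats evaluations as exact.

### 6.4 Regularity Cannot Be Dropped

The next result uses a standard encoding of counter machines; compare [21].

**Proposition 14.** There is a system with $n=4$ and $m=0$ that satisfies Assumption 1, has $D$ in a hyperplane and $D_xg$ invertible on $D$, and has the following property. For a fixed goal and $X_u=\emptyset$, no algorithm, given a rational $x_0$, distinguishes between these two cases:

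1. $\mathcal P$ has a plan with safety clearance $1/5$.
2. $\mathcal P_{1/5}$ has no plan.

*Proof.* Fix a two-counter machine whose halting problem, as a function of the initial counter values, is undecidable [22]. Label its instructions $1,\dots,\bar q$, and let $0$ be the halting label. Encode counter values $k_1,k_2$ by $z_i=2^{-k_i}$. With state $(q,z_1,z_2,\tau)$, put $f=(0,0,0,1)$ and
$$C=[0,\bar q]\times[0,1]^3,\qquad D=\{1,\dots,\bar q\}\times\big([0,\tfrac12]\cup\{1\}\big)^2\times\{1\}.$$

The components of $D$ are at distance at least $1/2$ from each other. Each determines an instruction and the outcomes of both zero tests. Near the closed $1/5$-neighborhood of each component, let $g$ be the affine map that translates $q$ to the next label, multiplies each $z_i$ by $1/2$, $1$ or $2$ as the instruction requires, and subtracts $1$ from $\tau$. Extend $g$ smoothly.

Flows do not change $(q,z_1,z_2)$. From an encoded configuration, every jump of $\mathcal H_{1/5}$ executes one instruction, whatever its timing. Take $X_f=\{q\le1/2\}$, and let $x_0$ encode the initial configuration with $\tau=0$. Case 1 holds if the machine halts, and case 2 holds otherwise. ∎

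## 7 Examples

**Example 15 (Example 5, revisited).** The ball is regular through its jump times alone. In a block, every hop after the first is a complete flight of positive duration, with launch speed in $[u_{\min},\sqrt{2e}]$.

Consider two successive flights with launch speeds $v$ and $v'$. Lengthening the first displaces the intervening post-jump state in the direction $(-v,\lambda\gamma)$. Lengthening the second has the same effect as displacing that state in the direction $f=(v',-\gamma)$. The determinant of these two vectors is $\gamma(v-\lambda v')$, and the remaining flows and jumps have invertible derivatives.

The rank can therefore be deficient only if $v'=v/\lambda$ for every such pair. The bounds on the speeds exclude this when $\lambda^{-(N-2)}u_{\min}>\sqrt{2e}$. So Theorems 8, 11 and 12 apply.

In contrast, for $\lambda=1$ and $U=\{0\}$, both maps preserve the energy everywhere. That system is not regular.

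**Example 16 (A plan created by inflation).** Let $x=(z,\tau)\in\mathbb R^2\times\mathbb R$ and $m=0$. Put
$$f=(0,0,1),\qquad C=\mathbb B\times[0,1],\qquad D=\mathbb B\times\{1\},$$
$$g(z,\tau)=\big(Az+b(\tau-1),\ \tau-1\big),$$
where $A$ is a rotation through an angle that is not a multiple of $\pi$, and $b\ne0$. The vector $b$ has no effect on the solutions of $\mathcal H$, all of which preserve $|z|$.

In a block of order four, the last three durations are free. The corresponding derivatives are $\Gamma f,\Gamma^2f,\Gamma^3f$, where $\Gamma=Dg$ is invertible. They span $\mathbb R^3$, because a left eigenvector of $\Gamma$ that annihilates $f$ would give a left eigenvector of $A$ that annihilates $b$. Thus the system is regular.

For every $\varepsilon>0$, an $\varepsilon$-chain can move $z$ between any two points of the disc. By Corollary 9, with $X_u=\emptyset$, the problem $\mathcal P_\delta$ is feasible for every $\delta>0$ and every open goal that meets $C$. The problem $\mathcal P$ is infeasible whenever the goal misses the cylinder $\{|z|=|z_0|\}$.

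## Appendix A. Proof of Theorem 7

Put $N=2n^2$ and $g_\theta=g+\theta$. We consider only those $\theta$ for which $D_xg_\theta$ is invertible on $D\times U$. Hops and blocks refer to $g_\theta$.

The *jump point* of a hop $a_j$ is $d_j=(y(a_j),u_j)$. For a free coordinate $\omega$ of this hop,
$$\partial_\omega G(a_j)=Dg_\theta(d_j)\,v_{j,\omega},$$
where $v_{j,\omega}=(f(d_j),0)$ for the duration, and $v_{j,\omega}=(\partial_{u_i}\Phi(a_j),e_i)$ for the $i$th input component. For fixed $j$, these vectors are linearly independent by Lemma 3(a).

A block of order $k$ is *singular* if the derivative of its final state with respect to the free coordinates has rank less than $n$. Equivalently, there are covectors $p_k\ne0,p_{k-1},\dots,p_0$ such that
$$p_{j-1}=p_j\,D_xg_\theta(d_j)\,D_x\Phi(a_j),\qquad p_j\,Dg_\theta(d_j)\,v_{j,\omega}=0 \tag{1}$$
for all $j$ and all free coordinates $\omega$ of hop $j$. By invertibility, every $p_j$ is nonzero. Hence any run of consecutive hops in a singular block is singular.

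### A.1 Supporting Lemmas

We say that a family is *described by $r$ parameters* if it is covered by countably many $C^1$ images of open subsets of $\mathbb R^r$.

**Lemma 17 (Counting).** Consider a family of specifications described by $r$ parameters. Each specification consists of at most $N$ distinct points of $\mathbb R^{n+m}$ and $s$ independent affine equations on the values and first derivatives of a map at those points. If $r<s$, then for almost every $\theta$ the map $g_\theta$ meets none of the specifications.

*Proof.* Let $d^1,\dots,d^V$ be distinct points. The polynomial $\prod_{l\ne i}|d-d^l|^2$ is nonzero at $d^i$ and vanishes together with its gradient at the other points. Multiplying such polynomials by affine maps shows that maps of degree at most $2V-1<4n^2$ can take arbitrary values and first derivatives at these points.

Each specification therefore imposes $s$ independent affine equations on $\theta$. Their coefficients are $C^1$ in the parameters, since $g$ is $C^2$. Locally, we can solve them for $s$ coordinates of $\theta$. The exceptional set is thus described by $r+\dim\Theta-s<\dim\Theta$ parameters, and so has measure zero. ∎

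To record repetitions, we attach a bipartite graph to a block of order $k\le N$. Its *heads* are the distinct points among $d_1,\dots,d_k$. There are two choices of *tails*.

- In the *open graph*, the tails are copies of the distinct points among $d_1,\dots,d_{k-1}$, together with one extra symbol $d_0$.
- In the *closed graph*, which is defined when $x_1=g_\theta(d_k)$, the tails are copies of all the heads, and $d_0:=d_k$.

Hop $j$ is the edge between the tail $d_{j-1}$ and the head $d_j$. The tail $d_{j-1}$ carries the state $x_j$. By Lemma 3(a), hops with the same tail and head coincide.

Let $\alpha$ be the number of tails, $\beta$ the number of tails that are copies of heads, and $\kappa$ the number of connected components. Thus $\beta=\alpha-1$ for the open graph and $\beta=\alpha$ for the closed graph. Every component contains both a head and a tail.

**Lemma 18 (Repeated jump points).** For almost every $\theta$, the open graph of every singular block of order at most $N$ satisfies
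$$\kappa(n-2)+\alpha+n-1\ \ge\ n\beta. \tag{2}$$
The same holds for the closed graph whenever it is defined.

*Proof.* Fix the order, the type of graph, the coincidences among jump points, the set of free coordinates, and the values of the nonfree inputs and durations. There are finitely many such choices. Let $V$ be the number of heads.

For each head $h$, *mark* the last hop with jump point $h$, and let $s_h$ be the number of free coordinates of that hop. Each head meets exactly one marked edge, so the marked edges form a forest. Extend it to a spanning forest of the graph. This has $\alpha+V-\kappa$ edges, of which $\alpha-\kappa$ are unmarked.

*Positions.* Take as parameters:

- the position in $D$ of one head in each component, contributing $\kappa(n-1)$;
- the free coordinates of the marked hops, contributing $\sum_hs_h$;
- the positive durations of the unmarked forest edges, contributing at most $\alpha-\kappa$.

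These determine all inputs, since an input is part of its head. Flowing forward and backward along the forest determines the positions of all heads and the states of all tails.

The remaining positive durations require no further parameters. Each solves $\Phi(x,u,t)=y$ with $f(y,u)\ne0$. Applying the implicit function theorem to one component of this equation expresses $t$ as one of countably many $C^1$ functions of $(x,y,u)$. All the arcs are therefore described by at most
$$\kappa(n-2)+\alpha+\sum_hs_h$$
parameters.

*Derivatives.* The final covector $p_k$, up to scale, contributes $n-1$ parameters. Now treat the matrices $\Gamma_h=Dg_\theta(h)$ as unknowns, and visit the heads in decreasing order of their marked hops.

Let hop $j$ be the marked hop of $h$. No later hop has head $h$. By (1), the covector $p_j$ is therefore determined by the arcs, by $p_k$, and by matrices already chosen. Since $p_j\ne0$, the equations $p_j\Gamma_hv_{j,\omega}=0$ are $s_h$ independent linear conditions on $\Gamma_h$. Locally, this matrix is described by $n(n+m)-s_h$ further parameters.

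In total, the number of parameters is at most
$$r=\kappa(n-2)+\alpha+(n-1)+n(n+m)V.$$

*Equations.* The map $g_\theta$ must take the prescribed tail state at $\beta$ distinct heads, and must have derivative $\Gamma_h$ at all $V$ heads. These are
$$s=n\beta+n(n+m)V$$
independent equations. If (2) fails, then $r<s$, and Lemma 17 applies. ∎

A *simple cycle* is a block $a_1,\dots,a_V$ with distinct jump points and $G(a_V)=x_1$.

**Lemma 19 (Cycles).** For almost every $\theta$, no simple cycle of order $V\le N$ gives a singular block when traversed $n$ times.

*Proof.* Let $A$ be the derivative of one turn with respect to the initial state. Let $B$ be its derivative with respect to the free coordinates. If $n$ turns are singular, some nonzero covector annihilates $B,AB,\dots,A^{n-1}B$.

By the Cayley–Hamilton theorem, the space of such covectors is invariant under $A$. Its complexification contains a left eigenvector $p_V$ with eigenvalue $\lambda\ne0$. Hence (1) holds along one turn, with $p_0=\lambda p_V$.

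If $\lambda$ is real, take the covectors real and put $\nu=1$. Otherwise put $\nu=2$. In the latter case, the real and imaginary parts of $p_V$ are independent. By invertibility, the same is true of every $p_j$.

Fix the set of free coordinates and the values of the nonfree inputs and durations. Let hop $j$ have $s_j$ free coordinates, of which $m_j$ are input components. The points $y(a_j)\in D$ and the free coordinates determine the arcs. They contribute
$$\sum_j(n-1+s_j)$$
parameters.

Put $q_j=p_jD_xg_\theta(d_j)$. When $t_j>0$, this covector satisfies $q_jf(d_j)=0$. The covectors $q_j$ therefore contribute
$$\nu\sum_j(n-s_j+m_j)$$
parameters. The eigenvalue adds $\nu$, and normalizing the common scale removes $\nu$. These data determine the other covectors through $p_{j-1}=q_jD_x\Phi(a_j)$ and $p_V=p_0/\lambda$.

At the distinct points $d_j$, with $x_{V+1}:=x_1$, the jump map must satisfy
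$$g_\theta(d_j)=x_{j+1},\qquad p_jD_xg_\theta(d_j)=q_j,\qquad p_j\partial_{u_i}g_\theta(d_j)=-q_j\partial_{u_i}\Phi(a_j),$$
the last for each free input component. These are $nV+\nu\sum_j(n+m_j)$ independent real equations. The number of parameters minus the number of equations is
$$-V-(\nu-1)\sum_js_j<0.$$
Lemma 17 completes the proof. ∎

### A.2 Completion of the Proof

Take $\theta$ outside the null sets of Lemmas 18 and 19. Suppose that there is a singular block of order $N=2n^2$.

For its open graph, $\alpha=\beta+1$ and $\kappa\le\alpha$. Inequality (2) gives
$$(\beta+1)(n-1)+n-1\ge n\beta,\qquad\text{so}\qquad\beta\le2n-2.$$
Thus $d_1,\dots,d_{N-1}$ take at most $2n-2$ values. Since $N-1>n(2n-2)$, some value occurs at least $n+1$ times. Let $i$ and $j$ be the indices of its first and $(n+1)$st occurrences. The hops $a_{i+1},\dots,a_j$ form a singular block, and its closed graph is defined.

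In this closed graph, suppose that some head is adjacent to two different tails. Then $\alpha\ge2$ and $\kappa\le\alpha-1$. Since $\beta=\alpha$, the left side of (2) minus the right side is at most
$$(\alpha-1)(n-2)+\alpha+n-1-n\alpha=1-\alpha<0.$$
This is a contradiction. Hence each jump point of this block has a unique predecessor.

Read backward from $d_j$, the jump points are therefore the iterates of one map, and they return to $d_j$. By Lemma 3(a), the durations repeat with them. So $a_{i+1},\dots,a_j$ is a simple cycle traversed $n$ times, contrary to Lemma 19. This proves the first assertion of the theorem.

Density follows by taking $\theta$ small. For openness, suppose that jump maps $g_k\to g$ have singular blocks $w_k$ of order $N$. By Lemma 3(b) and compactness, a subsequence converges to a block $w$ for $g$. Every coordinate that is free at $w$ is free at $w_k$ for large $k$. Full rank at $w$ would therefore imply full rank at $w_k$. Hence $w$ is singular, and the set of jump maps with a singular block is closed. ∎

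## Appendix B. Proof of Lemma 10

Let $W=\mathbb R^n\times(U\times\mathbb R_{\ge0})^N$, and let $Z\subset W$ be the set of blocks of order $N$. The set $Z$ is compact by Lemma 3(b).

**Local correction.** Fix $\bar w\in Z$. For $w\in W$ near $\bar w$, we have $E(w)\in M$. Let $\pi$ be the orthogonal projection onto the tangent space of $M$ at $E(\bar w)$. It is injective on $M$ near that point.

By regularity, we can select $\dim M$ coordinates that are free at $\bar w$ and for which the partial derivative of $\pi\circ E$ is invertible. The implicit function theorem then gives the following. For $w\in W$ near $\bar w$ and $x^*\in M$ near $E(\bar w)$, there is $w'$, differing from $w$ only in the selected coordinates, such that
$$\pi E(w')=\pi x^*,\qquad |w'-w|\le K_{\bar w}\,|x^*-E(w)|.$$
On a small enough neighborhood, the selected coordinates remain free at both $w$ and $w'$. Hence $w'\in W$, and its initial state and zero durations are those of $w$. Since $E(w')$ and $x^*$ both lie in $M$ near $E(\bar w)$, they are equal.

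**Uniformity.** A finite cover of $Z$ gives constants $\rho_1,K_1>0$ such that this correction is available, with
$$|w'-w|\le K_1|x^*-E(w)|,$$
whenever $w\in W$ is within $\rho_1$ of $Z$ and $x^*\in M$ is within $\rho_1$ of $E(w)$.

**Application.** For the hops in the lemma, put
$$w=(\hat x,u_1,t_1,\dots,u_N,t_N),\qquad x^*=G(a_N).$$
For small $\varepsilon$, we have $x^*\in M$. By (E), $|x^*-E(w)|\le L\varepsilon$.

Moreover, $w$ is within $\rho_1$ of $Z$ once $\varepsilon$ is small enough, uniformly over all chains. Otherwise, a sequence of counterexamples with $\varepsilon\to0$ would have a convergent subsequence. Its limit would consist of $N$ exactly matching $0$-hops, and so would belong to $Z$. If $Z$ is empty, the same argument shows that the lemma is vacuous for small $\varepsilon$.

The correction gives $w'$ with $E(w')=G(a_N)$ and $|w'-w|\le K_1L\varepsilon$. Apply (E) with $r=(1+K_1L)\varepsilon$. The arcs described by $w'$ then $Lr$-follow the given hops, and so are $(Lr+\varepsilon)$-hops. The lemma holds with $K=L(1+K_1L)+1$. ∎
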